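\documentclass[twoside]{amsart}
\usepackage[letterpaper,margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{algorithm}

\newtheorem{theorem}{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ESS}{\textsc{ess}}
\newcommand{\CRPS}{\textsc{crps}}
\newcommand{\EnKF}{ensemble Kalman filter}
\newcommand{\EnKPF}{ensemble Kalman particle filter}

\begin{document}

\title{The risk of bridging the ensemble Kalman and particle filter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The \EnKPF{} of Frei and K\"unsch adds to the ensemble Kalman update as large
a particle correction as the effective sample size permits. We ask whether
this correction can do harm, and whether harm can be excluded. We consider a
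single update of an iid forecast sample with finite second moments. The filter
turns out to be a Gaussian kernel smoother of the Kalman residuals. With the
exact forecast covariance and a fixed threshold for the effective sample size,
the worst-case mean square error of a state component, relative to the
\EnKF{}, is of the order of the signal-to-noise ratio. It is therefore
unbounded, even with infinitely many particles. We then construct a different
bridge, in which the observation is perturbed along a Brownian path until one
weight reaches a level $\delta$. If the gain is computed independently of the
ensemble, its mean square error and expected continuous ranked probability
score are at most $(1-\delta)^{-2}$ times those of the \EnKF{} with the same
gain, for every ensemble size $N$, dimension and forecast distribution. For
$\delta=N^{-1/2}$, both converge to those of the exact Bayesian update as
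$N\to\infty$.
\end{abstract}

\maketitle

\section{Introduction}

Filtering, or data assimilation, is the sequential estimation of the state of
a dynamical system from noisy and partial observations. When each forecast
requires a run of a large numerical model, only a small sample from the
forecast distribution is available, and much depends on how this sample is
updated. The particle filter \citep{gordon93} is consistent for any forecast
distribution, but its weights collapse when there are many observations
\citep{snyder08}. The \EnKF{} \citep{evensen94,burgers98,houtekamer98} needs
no weights. It is exact only for a restricted class of distributions
\citep{jorgensen25}, although its error can be bounded near the Gaussian case
\citep{carrillo24}.

\citet{frei13} connected the two methods by assimilating a fraction $\gamma$
of the log likelihood with the \EnKF{} and the rest with a particle filter.
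They proposed to take the smallest $\gamma$ for which the effective sample
size stays above a threshold. Their \EnKPF{} has been tested in
convective-scale weather prediction \citep{robert18}, and other hybrids are
given by \citet{chustagulprom16}, \citet{grooms21} and \citet{nerger22}. The
premise is that $\gamma$ trades bias against variance, so that moving away
from the Kalman end should be safe while the weights remain diverse. We know
of no result that proves or refutes this. The consistency theorem of
\citet{frei13} concerns Gaussian forecasts, where there is no bias to correct.

In this article, we ask how much worse than the \EnKF{} the bridge can be, and
whether some other bridge is guaranteed to lose almost nothing. We answer both
questions for a single update of an iid forecast sample. First, we identify
the large-ensemble limit of the \EnKPF{}, which \citet{frei13} left open.
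Second, we show that the premise fails. With the exact covariance and $\gamma$
tuned over $[0,1]$, the worst-case ratio of the two mean square errors for a
state component is of the order of the signal-to-noise ratio, whatever the
ensemble size. Third, we give a bridge with a bounded ratio. For a gain which
is independent of the ensemble, the bound is $(1-\delta)^{-2}$, where $\delta$
is chosen by the user. It involves neither the dimension nor the forecast
distribution, and the method still reaches the Bayes risk as the ensemble
grows.

Several ideas that we use come from elsewhere. Our representation of the filter
has the form of approximate Bayesian computation with regression adjustment
\citep{beaumont02}, a connection made for the \EnKF{} itself by \citet{nott12}.
Spectral formulas for the weights and means of the hybrid appear in
\citet{robert18}. Local averaging can increase norms by factors which are
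exponential in the dimension; see \citet{stone77} and \citet{aldaz18}.
Perturbing the data in order to restore calibration is due to
\citet{fearnhead12}. The closest precursor of our method is the randomly
localized conformal prediction of \citet{hore24}, which combines such a
perturbation with exchangeability to obtain coverage. Our Brownian weights are
those of stochastic localization \citep{eldan13}. What we add is a stopping
rule which selects $\gamma$ without breaking exchangeability, and the
resulting bound on the risk.

Section~\ref{sec:notation} fixes the notation, and Section~\ref{sec:smoother}
gives the representation. Section~\ref{sec:choice} analyses the choice of
$\gamma$ by effective sample size. Section~\ref{sec:bridge} introduces the new
bridge, and Section~\ref{sec:outlook} discusses extensions and open problems.

\section{Problem setting, notation and background material}
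\label{sec:notation}

The true state $X\in\R^q$ has the forecast distribution $\pi^p$, with finite
covariance $P$. We observe the value $y$ of $Y=HX+\epsilon\in\R^r$, where
$\epsilon\sim\N(0,R)$ is independent of $X$ and $R$ is positive definite. The
forecast particles $x_1,\dots,x_N$ are iid from $\pi^p$ and independent of
$(X,Y)$. We write $\varphi(\cdot;\mu,\Sigma)$ for the normal density,
$\Delta_x$ for a point mass and $\pi h=\int h\,d\pi$. Given an estimate
$\hat P$ of $P$, put
\[
S=H\hat PH'+R,\qquad K=K(\hat P)=\hat PH'S^{-1},\qquad U=X-KY.
\]
We call $U$ the Kalman residual.

The \EnKF{} simulates observations $Y_j=Hx_j+\epsilon_j$ with independent
$\epsilon_j\sim\N(0,R)$ and returns the equally weighted particles
\begin{equation}\label{eq:enkf}
x_j+K(y-Y_j)=Ky+U_j,\qquad U_j=x_j-KY_j.
\end{equation}
The \EnKPF{} with $0<\gamma<1$ first replaces $x_j$ by
\[
x_j^\gamma=x_j+K(\gamma\hat P)(y-Hx_j+\gamma^{-1/2}\epsilon_j).
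\]
It then applies the remaining part of the likelihood analytically to the
resulting Gaussian mixture. Its update $\pi^\gamma$ is thus given by
\begin{equation}\label{eq:enkpf}
\pi^\gamma h\propto\sum_{j=1}^N
\E_\epsilon\bigl[h(x_j^\gamma)\,\varphi(y;Hx_j^\gamma,R/(1-\gamma))\bigr],
\end{equation}
where $\E_\epsilon$ averages over the $\epsilon_j$ only. This is again a
Gaussian mixture, with proportions $\alpha_j$, say. The limits $\gamma=0$ and
$\gamma=1$ are the particle filter and the \EnKF{}. The effective sample size
is $\ESS=1/\sum_j\alpha_j^2$, and $\ESS/N$ is called the diversity. For
$0<\tau<1$, the \emph{tuned filter} uses the smallest $\gamma\in[0,1]$ with
diversity at least $\tau$. In their computations, \citet{frei13} approximate
this value on a grid.

We assess the update of a component $a'X$ by the squared error of its mean and
by the continuous ranked probability score
\[
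\CRPS=\int_\R\bigl(\hat F(z)-1_{\{a'X\le z\}}\bigr)^2dz,
\]
where $\hat F$ is the distribution function of that component under the update.
Both scores are averaged over the truth, the observation and the ensemble. For
nonrandom $\hat P$, the \EnKF{} with infinitely many particles has mean square
error
\[
v=\Var(a'U)
\]
and expected \CRPS{} $\int\Var(1_{\{a'U\le z\}})\,dz$. By \eqref{eq:enkf}, both
are multiplied by $1+1/N$ when there are $N$ particles.

\section{The ensemble Kalman particle filter as a kernel smoother}
\label{sec:smoother}

Although \eqref{eq:enkpf} is built from the reduced gain $K(\gamma\hat P)$, it
only reweights the output \eqref{eq:enkf} of the full Kalman update. Define
\[
\theta=\frac{\gamma}{1-\gamma},\qquad B=\theta\,SR^{-1}S.
\]

\begin{theorem}\label{thm:rep}
Let $0<\gamma<1$. For any particles $x_j$ and any positive semi-definite
$\hat P$,
\begin{equation}\label{eq:rep}
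\pi^\gamma h=\frac{\sum_j\E_\epsilon[\varphi(y;Y_j,B)\,h(Ky+U_j)]}
{\sum_j\E_\epsilon[\varphi(y;Y_j,B)]}.
\end{equation}
In particular, $\alpha_j\propto\varphi(y;Hx_j,R+B)$, and the $j$th component
has mean $x_j+KB(R+B)^{-1}(y-Hx_j)$.

If the particles are iid from $\pi^p$ and $\hat P\to P$ almost surely, then
for bounded continuous $h$, almost surely
\begin{equation}\label{eq:limit}
\pi^\gamma h\to\E[h(Ky+U)\mid Y+\eta=y].
\end{equation}
Here $\eta\sim\N(0,B)$ is independent of $(X,Y)$, and $K$, $B$ and $U$ are
computed from $P$.
\end{theorem}

All proofs are in the appendix. The true posterior is the law of $Ky+U$ given
$Y=y$, and the \EnKF{} uses the unconditional law of $U$. In between, the
filter conditions on $Y+\eta=y$. It treats $y$ as if it contained an
additional error $\eta$, which it does not. This mismatch is harmless if $U$
and $Y$ are independent, as in the Gaussian case. In general, it favours
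particles which are close to most observations, whether or not they resemble
the truth.

Let $\pi_N$ be the empirical distribution of the forecast particles, and put
\[
w(x)=\exp\bigl(-\tfrac12(y-Hx)'(R+B)^{-1}(y-Hx)\bigr).
\]
By Theorem~\ref{thm:rep}, the diversity is $(\pi_Nw)^2/\pi_N(w^2)$, and the
mean of the update is
\begin{equation}\label{eq:mean}
\hat x=\bar x+KB(R+B)^{-1}(y-H\bar x),\qquad \bar x=\frac{\pi_N(wx)}{\pi_Nw}.
\end{equation}
These expressions extend continuously to $\gamma=0$ and $\gamma=1$. We define
the filter with $N=\infty$ by setting $\pi_\infty=\pi^p$.

\section{Choice of $\gamma$ by effective sample size}
\label{sec:choice}

Throughout this section $\hat P=P$, so that none of the effects is caused by
errors in the estimated covariance.

\subsection{The worst case}

We measure the signal-to-noise ratio by the largest eigenvalue $\lambda\ge1$
of $R^{-1}S$.

\begin{theorem}\label{thm:worst}
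Let $\hat P=P$ and $0<\tau<1$.
\begin{itemize}
\item[(i)] Suppose that $\gamma$ is chosen from the data in any way which keeps
the diversity at least $\tau$. Then for every $\pi^p$, every $a$ and all
$1\le N\le\infty$,
\[
\E(a'X-a'\hat x)^2\le 144\,\lambda v/\tau.
\]
\item[(ii)] For all sufficiently large $r$, there is a model with $H=R=I$, in
which $\pi^p$ is a mixture of three possibly degenerate Gaussians on $\R^r$,
with the following properties. The ratio $\lambda/r$ has a positive limit as
$r\to\infty$. For the first component of the state and all $1\le N\le\infty$,
the tuned filter satisfies
\[
\E(a'X-a'\hat x)^2\ge\lambda v/5.
\]
The same inequality holds for a fixed $\gamma\in(0,1)$ depending only on $r$
and $\tau$.
\end{itemize}
\end{theorem}

For fixed $\tau$, the worst-case loss relative to the \EnKF{} is therefore of
exact order $\lambda$ as $\lambda\to\infty$. In the model of part~(ii),
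$\lambda v$ equals the forecast variance of the component. So the tuned filter
retains at least a fifth of the error that one would make by ignoring the
observation, whereas the \EnKF{} retains only a fraction $1/\lambda$. This
happens for a directly observed component, for any threshold $\tau$, and
without any sampling error.

For $N=\infty$, the choice $\gamma=0$ gives the exact posterior and $\gamma=1$
has risk $v$. The last statement of the theorem thus shows that the systematic
error is not monotone in $\gamma$.

The forecast in part~(ii) has a frequent calm regime and two rare active
regimes. When the truth lies in the weaker active regime, the weights
concentrate on the calm particles. Since these form a large majority, the
diversity stays high and gives no warning.

\subsection{An example with an uncertain amplitude}

A loss also occurs for simple smooth forecasts with $\lambda=2$. Let $V$ have
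a gamma distribution with mean $1$ and variance $1/\kappa$, and let
\begin{equation}\label{eq:scale}
X=(V,W),\qquad W\mid V\sim\N_r(0,VI),\qquad HX=W,\qquad R=I.
\end{equation}
The amplitude $V$ is unobserved and uncorrelated with the observations, so the
\EnKF{} does not update it. Yet $|Y|^2/r-1$ estimates it with mean square
error $O(1/r)$. One would expect the particle correction to help in just such
a situation.

\begin{theorem}\label{thm:scale}
In the model \eqref{eq:scale} with $\hat P=P$, fix $\kappa>0$ and $0<\tau<1$,
and let $N$ and $r$ tend to infinity in any manner. Then the mean square error
of the tuned filter for $V$, divided by that of the \EnKF{}, converges to
\[
1+\kappa(1-\tau^{1/\kappa}).
\]
\end{theorem}

The proof shows that the weights become asymptotically independent of the
observation. They just select particles of small amplitude. The loss does not
vanish when the marginals of the forecast approach normality. As
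$\kappa\to\infty$, the ratio increases to $1+\log(1/\tau)$, which is about
$1.69$ for $\tau=1/2$ and $2.39$ for $\tau=1/4$.

\section{A bridge with bounded loss}
\label{sec:bridge}

\subsection{The new method}

Formula \eqref{eq:limit} suggests a remedy for fixed $\gamma$, namely to add
the error $\eta$ to the observation in the weights. Two difficulties remain.
The ensemble is finite, and choosing $\gamma$ from the data could bring the
mismatch back. We deal with both by treating the actual observation as an
additional simulated one, and by reducing the perturbation gradually.

\begin{algorithm}[h]
\caption{Stopped bridge with level $1/(N+1)\le\delta<1$}\label{alg}
\begin{enumerate}
\item Simulate $Y_1,\dots,Y_N$ as in \eqref{eq:enkf}. Set $Y_0=y$ and
$A_j=R^{1/2}S^{-1}Y_j$ for $j=0,\dots,N$.
\item Generate a standard Brownian motion $(b_s)$ in $\R^r$, set
$Z_s=sA_0+b_s$, and compute the probabilities
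\[
p_j(s)\propto\exp\bigl(Z_s'A_j-\tfrac s2|A_j|^2\bigr),\qquad j=0,\dots,N.
\]
\item Stop at $\sigma=\inf\{s\ge0:\max_{0\le j\le N}p_j(s)\ge\delta\}$.
\item Return the particles $Ky+U_j$ with weights
$\omega_j=p_j(\sigma)/(1-p_0(\sigma))$, $j=1,\dots,N$.
\end{enumerate}
\end{algorithm}

Time is related to the bridging parameter by $s=(1-\gamma)/\gamma$. Indeed,
\[
p_j(s)\propto\varphi(y+\eta_s;Y_j,B),\qquad
\eta_s=s^{-1}SR^{-1/2}b_s\sim\N(0,B).
\]
These are the weights in \eqref{eq:rep}, evaluated at a perturbed observation.
The algorithm starts from the \EnKF{} and lowers $\gamma$ until one weight
reaches $\delta$. The weight $p_0$ of the actual observation must be included
in this test. The final effective sample size is at least $(1-\delta)/\delta$.

\subsection{Risk bounds and consistency}

For a real function $f$, the update predicts $f(U)$ by
$\hat f=\sum_{j=1}^N\omega_jf(U_j)$.

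\begin{theorem}\label{thm:safe}
Let $\hat P$ be any nonrandom positive semi-definite matrix, let $\pi^p$ have
finite second moments, and let $\E f(U)^2<\infty$. Then $\sigma$ is almost
surely finite, and the following statements hold.
\begin{itemize}
\item[(i)] For all $N$, $q$ and $r$,
\[
\E(f(U)-\hat f)^2\le\frac{N}{N+1}\,\frac{\Var f(U)}{(1-\delta)^2}.
\]
\item[(ii)] For every $s\ge0$,
\[
\E(f(U)-\hat f)^2\le
\frac{\E\Var(f(U)\mid Z_s)+\E[(f(U)-\E f(U))^2\,1_{\{\sigma<s\}}]}{(1-\delta)^2}.
\]
\item[(iii)] If $\delta=N^{-\beta}$ with $0<\beta<1$, then for a fixed model
\[
\E(f(U)-\hat f)^2\to\E\Var(f(U)\mid Y)\qquad(N\to\infty).
\]
\end{itemize}
Consequently, for every component $a'X$, the mean square error and the expected
\CRPS{} are at most $(1-\delta)^{-2}$ times those of the \EnKF{} with the same
gain and with $N$ or infinitely many particles. Under the conditions of (iii),
they converge to those of the exact posterior.
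\end{theorem}

For instance, with $\delta=0.05$ the root mean square error exceeds that of
the \EnKF{} by at most $5.3\%$. This holds in any dimension, and in particular
in the models of Section~\ref{sec:choice}. For $\delta=1/(N+1)$, the method is
the \EnKF{} and (i) is an equality.

Part~(ii) describes the gain. The term $\E\Var(f(U)\mid Z_s)$ is nondecreasing
in $\gamma$, and it runs from the Bayes risk to the risk of the \EnKF{}. The
other term is the cost of stopping before $\gamma$ is reached. This is the
kind of trade-off which Theorem~\ref{thm:worst} rules out for the original
filter.

\subsection{Implementation}

The theorem applies conditionally on $\hat P$ whenever $\hat P$ is independent
of the particles being updated, the truth and all noise variables. Such an
estimate may be tapered or inflated in any way. As in \citet{houtekamer98},
one can also split the ensemble in two and update each half with the
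covariance of the other. Both scores are convex in the update, so the bound
carries over to the equal mixture of the two updates. The benchmark is then
the \EnKF{} whose gain is estimated from half of the ensemble.

Continuous monitoring is not needed for part~(i). One may follow $(Z_s)$ on a
finite grid and stop when $\max_jp_j(s)\ge\delta/2$, say, or when the grid
ends. If the maximum then exceeds $\delta$, one returns equal weights. We show
in the appendix that (i) still holds. Once the $A_j$ are known, each grid point
costs $O(Nr)$ operations.

\section{Outlook to possible generalizations}
\label{sec:outlook}

The proof of Theorem~\ref{thm:safe}(i) uses neither the linearity nor the
normality of the observations. It suffices that observations can be simulated
and that the $A_j$ are almost surely distinct. Likewise, $KY$ may be replaced
by any fixed predictor of $X$ with a square integrable error. The stopped
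bridge can therefore also be put on top of nonlinear regression updates.

Our results leave several questions open. We have no bound when the gain is
estimated from the very particles it updates, or over many cycles, where the
particles and the truth need not be exchangeable. Also, the new weights depend
on artificial noise, which \citet{frei13} were able to integrate out. We expect
that this extra variability keeps the stopped bridge closer to the \EnKF{}
than the tuned filter in high dimensions. We have made no numerical
comparison, and we do not claim that it is the better method in a given
application. It would be useful to have a version with the same guarantee and
analytically averaged weights.

\appendix
\section*{Appendix}

\subsection*{Proof of Theorem~\ref{thm:rep}}

After multiplying the observations by $R^{-1/2}$, we may assume that $R=I$.
Put $C=H\hat PH'$, so that $S=I+C$ and $B=\theta S^2$. Fix $j$, write
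$d=y-Hx_j$, and change the variable of integration in \eqref{eq:enkpf} from
$\epsilon_j$ to
\[
u=\gamma(I+\gamma C)^{-1}(d+\gamma^{-1/2}\epsilon_j).
\]
Then $x_j^\gamma=x_j+\hat PH'u$. With $e=y-Hx_j^\gamma=d-Cu$, we have
$\gamma^{1/2}\epsilon_j=u-\gamma e$. Hence
\[
|\epsilon_j|^2+(1-\gamma)|e|^2=\gamma^{-1}|u|^2-2u'e+|e|^2
=|d-Su|^2+\theta^{-1}|u|^2.
\]
Now substitute $z=Su$. Up to a factor which depends on neither $j$ nor $h$,
the $j$th term of \eqref{eq:enkpf} becomes
\[
\int h(x_j+Kz)\,\varphi(z;d,I)\,\varphi(z;0,B)\,dz.
\]
Since $y-Y_j\sim\N(d,I)$ given $x_j$, this proves \eqref{eq:rep}. The product
of the two densities has mass $\varphi(d;0,I+B)$ and, after normalization,
mean $B(I+B)^{-1}d$. This gives the weights and the means.

For bounded continuous $h$, the summands in \eqref{eq:rep} are bounded
continuous functions of $(x_j,\hat P)$, because $B\succeq\theta I$. The strong
law of large numbers therefore holds uniformly for $\hat P$ in a compact
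neighbourhood of $P$ \citep{jennrich69}. Thus
\[
\pi^\gamma h\to\frac{\E[\varphi(y;Y,B)h(Ky+U)]}{\E[\varphi(y;Y,B)]},
\]
which is \eqref{eq:limit} by Bayes' formula.

\subsection*{Proof of Theorem~\ref{thm:worst}}

If the diversity is at least $\tau$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
\Bigl(\frac{\pi_N(wg)}{\pi_Nw}\Bigr)^2\le\tau^{-1}\pi_N(g^2)
\end{equation}
for any function $g$. Moreover, $\E\,\pi_Ng=\pi^pg$ for all $N\le\infty$.

\emph{Part (i).} We may assume that $\E X=0$ and $R=I$. Put
$G_\theta=(I+\theta S^2)^{-1}$ and $c=K'a$. By \eqref{eq:mean},
\begin{equation}\label{eq:four}
a'(X-\hat x)=a'U-a'(I-KH)\bar x+c'G_\theta Y-c'G_\theta H\bar x,
\end{equation}
where $\theta\in[0,\infty]$ is random. Note that
$v=\Var(a'(I-KH)X)+|c|^2$.

Write $\|\cdot\|$ for the $L^2$ norm, and let $\xi$ be a centred random vector
with covariance at most $S$. We have $G_\infty=0$ and
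$\partial_\theta G_\theta=-S^2(I+\theta S^2)^{-2}$. Also,
\[
x^{5/2}(1+\theta x^2)^{-2}\le\min(\lambda^{5/2},\theta^{-5/4})
\qquad(0\le x\le\lambda).
\]
Minkowski's inequality therefore yields
\begin{equation}\label{eq:max}
\bigl\|\sup_\theta|c'G_\theta\xi|\bigr\|
\le\int_0^\infty\|c'\partial_\theta G_\theta\,\xi\|\,d\theta
\le|c|\int_0^\infty\min(\lambda^{5/2},\theta^{-5/4})\,d\theta
\le5(\lambda v)^{1/2}.
\end{equation}

The first term in \eqref{eq:four} has norm $v^{1/2}$. The second has norm at
most $(v/\tau)^{1/2}$, by \eqref{eq:cs}. The third has norm at most
$5(\lambda v)^{1/2}$, by \eqref{eq:max} with $\xi=Y$. For the fourth, apply
\eqref{eq:cs} to $g(x)=\sup_\theta|c'G_\theta Hx|$ and then \eqref{eq:max}
with $\xi=HX$; the result is $5(\lambda v/\tau)^{1/2}$. The sum of the four
bounds is at most $12(\lambda v/\tau)^{1/2}$.

\emph{Part (ii).} Superscripts denote coordinates, and $e_1$ is the first unit
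vector. Let $\rho>0$ be small, put $m=\rho r^{1/2}$, and take
\[
\pi^p=(1-2\rho)\Delta_0+\rho\,\N(me_1,\rho I)
+\rho\,\N\bigl(0,(1-\rho)m^2(I-e_1e_1')\bigr).
\]
Then $S=\lambda I$ with $\lambda=1+\rho^2+\rho(1-\rho)m^2$, and
$v=1-1/\lambda<1$. The parameter $t=(1+\theta\lambda^2)^{-1}$ decreases from
$1$ to $0$ as $\gamma$ increases from $0$ to $1$. The weight function is
proportional to
\[
w_t(x)=\exp(ty'x-t|x|^2/2),
\]
and \eqref{eq:mean} reads
\begin{equation}\label{eq:pull}
\hat x=y-\ell\,(y-\bar x),\qquad \ell=1-(1-1/\lambda)(1-t)\ge t.
\end{equation}

Put $t_0=0.45$. We first show that the diversity at $t_0$ is usually high when
the truth comes from the second mixture component. A Gaussian integral gives
\[
\N(\mu,\Sigma)(w_t^2)=\det(I+2t\Sigma)^{-1/2}
\exp\bigl(t|y|^2-t(y-\mu)'(I+2t\Sigma)^{-1}(y-\mu)\bigr).
\]
Given that $X$ comes from the second component, we have
$|y-me_1|^2/r\to1+\rho$ and $|y|^2/r\to1+\rho+\rho^2$ in probability. Hence
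$r^{-1}\log\N(me_1,\rho I)(w_{t_0}^2)$ converges in probability to
\[
t_0(1+\rho+\rho^2)-\frac{t_0(1+\rho)}{1+2t_0\rho}-\frac12\log(1+2t_0\rho)
=t_0(2t_0-1)\rho+O(\rho^2),
\]
which is negative for small $\rho$. For the third component, the integral is
at most $(1+2t_0(1-\rho)m^2)^{-(r-1)/2}e^{t_0|y|^2}$, which tends to zero in
probability.

Let $\mathcal A$ be the event that $X$ comes from the second component, both
integrals are at most $1$, and $|X^1-m|$ and $|y^1-m|$ are at most $\rho m$.
This event does not involve the ensemble, and $\PP(\mathcal A)\to\rho$ as
$r\to\infty$. On $\mathcal A$, for large $r$,
\[
\pi^p(1_{\{x\ne0\}})=2\rho,\qquad
\pi^p(w_{t_0}^21_{\{x\ne0\}})\le2\rho,\qquad
\pi^p((x^1)^2)\le2\rho m^2.
\]
By Markov's inequality, with conditional probability at least $1-6\rho^{1/2}$
we have, whatever the value of $N$,
\begin{equation}\label{eq:three}
\pi_N(1_{\{x\ne0\}})\le\rho^{1/2},\qquad
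\pi_N(w_{t_0}^21_{\{x\ne0\}})\le\rho^{1/2},\qquad
\pi_N((x^1)^2)\le\rho^{1/2}m^2.
\end{equation}

Suppose that $\mathcal A$ and \eqref{eq:three} hold. Since $w_t(0)=1$, the
diversity at $t_0$ is at least $(1-\rho^{1/2})^2/(1+\rho^{1/2})$, which exceeds
$\tau$ for small $\rho$. The tuned filter therefore selects some $t\ge t_0$.
Both for this $t$ and for the fixed choice $t=t_0$, \eqref{eq:cs} gives
$|\bar x^1|\le\rho^{1/4}\tau^{-1/2}m$. For small $\rho$, it follows from
\eqref{eq:pull} that
\[
X^1-\hat x^1\ge c_\rho m,\qquad
c_\rho=t_0(1-\rho-\rho^{1/4}\tau^{-1/2})-2\rho>0.
\]
Thus, for all $N$,
\[
\E(X^1-\hat x^1)^2\ge\PP(\mathcal A)(1-6\rho^{1/2})c_\rho^2m^2.
\]
As $\rho\to0$, we have $(1-6\rho^{1/2})c_\rho^2\to t_0^2>1/5$. Fix $\rho$ so
small that this expression exceeds $1/5$ and the earlier requirements are met.
Since $\lambda\sim\rho(1-\rho)m^2$, the lower bound exceeds $\lambda/5$ for
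all large $r$. Finally, $\lambda/r\to\rho^3(1-\rho)$.

\subsection*{Proof of Theorem~\ref{thm:scale}}

Here $P=\mathrm{diag}(1/\kappa,I)$ and $S=2I$. The first row of $K$ is zero,
so $v=1/\kappa$. Write $x_j=(V_j,W_j)$. By Theorem~\ref{thm:rep},
\[
\alpha_j\propto e^{-tD_j},\qquad D_j=\frac{|y-W_j|^2}{r},\qquad
t=\frac{r}{2(1+4\theta)}\in[0,r/2].
\]
Put $M_k(t)=N^{-1}\sum_jV_j^ke^{-tD_j}$ for $k=0,1$. The estimate of $V$ is
$\hat V=M_1(t)/M_0(t)$. The diversity is $M_0(t)^2/M_0(2t)$, and it is
nonincreasing in $t$ because $\log M_0$ is convex.

Given $V$ and $V_j$, the variable $D_j$ is distributed as
$(1+V+V_j)\chi^2_r/r$. Hence $\E(D_j-1-V-V_j)^2=O(1/r)$. We combine this with
the inequality $|e^{-tx}-e^{-tz}|\le t|x-z|$ for $x,z\ge0$ and the law of
large numbers for the $V_j$, and obtain
\[
M_k(t)-e^{-t(1+V)}(1+t/\kappa)^{-\kappa-k}\to0
\]
in probability, uniformly for $t$ in bounded sets.

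With $\zeta=t/(\kappa+t)$, the diversity thus converges to
$(1-\zeta^2)^\kappa$, and $M_1(t)/M_0(t)$ converges to $1-\zeta$. The limiting
diversity decreases strictly from $1$ to $0$. So the selected $t$ converges in
probability to the value with $\zeta^2=1-\tau^{1/\kappa}$, and
$\hat V\to1-\zeta$ in probability. By \eqref{eq:cs},
$\hat V^2\le(\tau N)^{-1}\sum_jV_j^2$, and these averages are uniformly
integrable. Therefore $\E(V-\hat V)^2\to1/\kappa+\zeta^2$, and division by
$(1+1/N)/\kappa$ gives the result.

\subsection*{Proof of Theorem~\ref{thm:safe}}

The idea is to hide which of $N+1$ exchangeable pairs is the truth. Let
$(X_i,Y_i)$, $i=0,\dots,N$, be iid copies of $(X,Y)$. Let $J$ be uniform on
$\{0,\dots,N\}$ and independent of these pairs and of $(b_s)$. Run
Algorithm~\ref{alg} with pair $J$ as the truth and the others as the ensemble,
so that $Z_s=sA_J+b_s$. This relabelling does not change the law of the
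experiment.

Let $\F_s$ be generated by all $N+1$ pairs and by $(Z_u)_{u\le s}$. The
formulas for $p_i(s)$ and $\sigma$ do not otherwise involve $J$, so $\sigma$
is a stopping time for $(\F_s)$. The likelihood of a drift $A_i$ on $[0,s]$ is
$\exp(Z_s'A_i-s|A_i|^2/2)$. Hence Bayes' formula gives
\[
p_i(s)=\PP(J=i\mid\F_s).
\]
The $A_i$ are almost surely distinct and $Z_s/s\to A_J$. Thus $p_J(s)\to1$,
and $\sigma$ is finite. Since the $p_i$ are continuous and start from
$1/(N+1)\le\delta$, we have $\max_ip_i(\sigma)=\delta$. Optional stopping
yields $p_i(\sigma)=\PP(J=i\mid\F_\sigma)$.

Write $f_i=f(X_i-KY_i)$ and $\bar f_s=\sum_ip_i(s)f_i$. Then
$\bar f_\sigma=\E[f_J\mid\F_\sigma]$, and
\begin{equation}\label{eq:loo}
f_J-\hat f=f_J-\frac{\bar f_\sigma-p_J(\sigma)f_J}{1-p_J(\sigma)}
=\frac{f_J-\bar f_\sigma}{1-p_J(\sigma)}.
\end{equation}
Conditional expectations minimize the mean square error. Hence, for every
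$\F_\sigma$-measurable $g$,
\begin{equation}\label{eq:key}
\E(f_J-\hat f)^2\le(1-\delta)^{-2}\,\E(f_J-\bar f_\sigma)^2
\le(1-\delta)^{-2}\,\E(f_J-g)^2.
\end{equation}
For (i), take $g=\bar f_0=(N+1)^{-1}\sum_if_i$, for which
$\E(f_J-g)^2=N(N+1)^{-1}\Var f(U)$. For (ii), take
\[
g=\E[f_J\mid Z_s]\,1_{\{\sigma\ge s\}}+\E f(U)\,1_{\{\sigma<s\}}.
\]

For the grid version, $\sigma$ is still a stopping time, and the event
$\mathcal O=\{\max_ip_i(\sigma)>\delta\}$ belongs to $\F_\sigma$. On
$\mathcal O$, the error is $(1+1/N)(f_J-\bar f_0)$, and
$1+1/N\le(1-\delta)^{-1}$. On the complement, \eqref{eq:loo} applies, and
\[
\E[(f_J-\bar f_\sigma)^21_{\mathcal O^c}]\le\E[(f_J-\bar f_0)^21_{\mathcal O^c}].
\]
Adding the two contributions gives (i) again.

For (iii), we return to the original labels, with one infinite sequence of
particles and one path $(Z_u)$. Fix $s>0$ and put
$l_j(u)=Z_u'A_j-u|A_j|^2/2$. The following statements hold almost surely.
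Since $\E|A_1|^2<\infty$, we have $\max_{j\le N}|A_j|\le N^{1/2}$ for large
$N$. By the law of the iterated logarithm,
$|Z_u|^2=O(u\log\log(1/u))$ as $u\to0$. So for large $N$ and all $j\le N$,
\begin{align*}
l_j(u)&\le|Z_u|N^{1/2}\le1 &&(u\le N^{-2}),\\
l_j(u)&\le|Z_u|^2/(2u)=O(\log\log N) &&(N^{-2}\le u\le s).
\end{align*}
With $Z^*=\sup_{u\le s}|Z_u|$, we also have
\[
\inf_{u\le s}\frac1N\sum_{j=1}^Ne^{l_j(u)}
\ge\frac1N\sum_{j=1}^N\exp\bigl(-Z^*|A_j|-s|A_j|^2/2\bigr),
\]
and the right-hand side has a positive limit. It follows that
$\sup_{u\le s}\max_jp_j(u)\le N^{-1+o(1)}$. As $\delta=N^{-\beta}$ with
$\beta<1$, we conclude that $\sigma>s$ for all large $N$. By (ii) and
dominated convergence,
\[
\limsup_{N\to\infty}\E(f(U)-\hat f)^2\le\E\Var(f(U)\mid Z_s).
\]

Conditioning $U$ on $Z_s$ is equivalent to conditioning it on
$(Z_u)_{u\le s}$, and the whole path generates the same $\sigma$-field as $Y$
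and $(b_u)$, up to null sets. By martingale convergence, the right-hand side
therefore decreases to $\E\Var(f(U)\mid Y)$ as $s\to\infty$. This limit is
also a lower bound for every $N$, because $\hat f$ and $U$ are independent
given $Y$. This proves (iii).

Finally, $f(u)=a'u$ gives the statements about the mean square error. For the
\CRPS{}, take $f(u)=1_{\{a'u\le z\}}$ and integrate over $z$. Part~(i)
provides the integrable bound needed to pass to the limit in (iii).

\begin{thebibliography}{}

\bibitem[Aldaz, 2018]{aldaz18}
Aldaz, J.~M. (2018). Kissing numbers and the centered maximal operator.
arXiv:1811.10478.

\bibitem[Beaumont et~al., 2002]{beaumont02}
Beaumont, M.~A., Zhang, W., and Balding, D.~J. (2002). Approximate Bayesian
computation in population genetics. \emph{Genetics}, 162:2025--2035.

\bibitem[Burgers et~al., 1998]{burgers98}
Burgers, G., van Leeuwen, P.~J., and Evensen, G. (1998). Analysis scheme in
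the ensemble Kalman filter. \emph{Mon. Weather Rev.}, 126:1719--1724.

\bibitem[Carrillo et~al., 2024]{carrillo24}
Carrillo, J.~A., Hoffmann, F., Stuart, A.~M., and Vaes, U. (2024). The
mean-field ensemble Kalman filter: near-Gaussian setting. \emph{SIAM J. Numer.
Anal.}, 62:2549--2587.

\bibitem[Chustagulprom et~al., 2016]{chustagulprom16}
Chustagulprom, N., Reich, S., and Reinhardt, M. (2016). A hybrid ensemble
transform particle filter for nonlinear and spatially extended dynamical
systems. \emph{SIAM/ASA J. Uncertain. Quantif.}, 4:592--608.

\bibitem[Eldan, 2013]{eldan13}
Eldan, R. (2013). Thin shell implies spectral gap up to polylog via a
stochastic localization scheme. \emph{Geom. Funct. Anal.}, 23:532--569.

\bibitem[Evensen, 1994]{evensen94}
Evensen, G. (1994). Sequential data assimilation with a nonlinear
quasi-geostrophic model using Monte Carlo methods to forecast error
statistics. \emph{J. Geophys. Res.}, 99:10143--10162.

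\bibitem[Fearnhead and Prangle, 2012]{fearnhead12}
Fearnhead, P. and Prangle, D. (2012). Constructing summary statistics for
approximate Bayesian computation: semi-automatic approximate Bayesian
computation. \emph{J. R. Stat. Soc. B}, 74:419--474.

\bibitem[Frei and K\"unsch, 2013]{frei13}
Frei, M. and K\"unsch, H.~R. (2013). Bridging the ensemble Kalman and particle
filters. \emph{Biometrika}, 100:781--800. arXiv:1208.0463.

\bibitem[Gordon et~al., 1993]{gordon93}
Gordon, N.~J., Salmond, D.~J., and Smith, A.~F.~M. (1993). Novel approach to
nonlinear/non-Gaussian Bayesian state estimation. \emph{IEE Proc. F},
140:107--113.

\bibitem[Grooms and Robinson, 2021]{grooms21}
Grooms, I. and Robinson, G. (2021). A hybrid particle-ensemble Kalman filter
for problems with medium nonlinearity. \emph{PLoS ONE}, 16:e0248266.

\bibitem[Hore and Barber, 2024]{hore24}
Hore, R. and Barber, R.~F. (2024). Conformal prediction with local weights:
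randomization enables robust guarantees. arXiv:2310.07850.

\bibitem[Houtekamer and Mitchell, 1998]{houtekamer98}
Houtekamer, P.~L. and Mitchell, H.~L. (1998). Data assimilation using an
ensemble Kalman filter technique. \emph{Mon. Weather Rev.}, 126:796--811.

\bibitem[Jennrich, 1969]{jennrich69}
Jennrich, R.~I. (1969). Asymptotic properties of non-linear least squares
estimators. \emph{Ann. Math. Statist.}, 40:633--643.

\bibitem[Jorgensen and Marzouk, 2025]{jorgensen25}
Jorgensen, F.~J.~N. and Marzouk, Y.~M. (2025). Exact affine conditioning
beyond Gaussians: a unique characterization of the ensemble Kalman update.
arXiv:2510.00158.

\bibitem[Nerger, 2022]{nerger22}
Nerger, L. (2022). Data assimilation for nonlinear systems with a hybrid
nonlinear Kalman ensemble transform filter. \emph{Q. J. R. Meteorol. Soc.},
148:620--640.

\bibitem[Nott et~al., 2012]{nott12}
Nott, D.~J., Marshall, L., and Tran, M.~N. (2012). The ensemble Kalman filter
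is an ABC algorithm. \emph{Stat. Comput.}, 22:1273--1276.

\bibitem[Robert et~al., 2018]{robert18}
Robert, S., Leuenberger, D., and K\"unsch, H.~R. (2018). A local ensemble
transform Kalman particle filter for convective-scale data assimilation.
\emph{Q. J. R. Meteorol. Soc.}, 144:1279--1296.

\bibitem[Snyder et~al., 2008]{snyder08}
Snyder, C., Bengtsson, T., Bickel, P., and Anderson, J. (2008). Obstacles to
high-dimensional particle filtering. \emph{Mon. Weather Rev.}, 136:4629--4640.

\bibitem[Stone, 1977]{stone77}
Stone, C.~J. (1977). Consistent nonparametric regression. \emph{Ann.
Statist.}, 5:595--620.

\end{thebibliography}

\end{document}
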